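\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Med}{\mathrm{Median}}

\begin{document}

\title{The Limits of Election Sway: \\ Additive and Bicriteria Hardness in Friedkin-Johnsen Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A manipulator who can change how strongly people resist persuasion may try to move the median opinion of a social network, and with it an election. Ristache, Spaeh, and Tsourakakis proved that under Friedkin-Johnsen dynamics the best median attainable with $k$ stooges is NP-hard to approximate within any multiplicative factor. Their proof uses directed networks, resistances $0$ and $1$, and an exact $\ell_0$ budget. Does the problem become easier if we accept a large additive error, or allow many more stooges?

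We prove that each relaxation remains NP-hard on connected, undirected, unweighted networks with $n$ agents. First, for every fixed $\varepsilon>0$, it is NP-hard to tell whether the best median under an $\ell_0$ budget is $0$ or at least $1-\varepsilon$. When all resistances equal $\frac12$, we obtain the gap $n^{-1+\varepsilon}$ versus $1-\varepsilon$ under $\ell_p$ budgets, for every fixed rational $p\ge0$. Second, again with all resistances $\frac12$, it is NP-hard to tell whether $k$ stooges can lift the median above $\frac12$ or whether even $n^{1/15-\varepsilon}k$ stooges cannot. In the second result the winning margin may be exponentially small. Both results extend to every fixed rational quantile in $(0,1)$.
\end{abstract}

\section{Introduction}

An election between two parties is decided by the voter in the middle. For this reason, Ristache, Spaeh, and Tsourakakis~\cite{RST25} proposed to measure a network's exposure to manipulation by how far its \emph{median} opinion can be moved. Opinions in their model follow the Friedkin-Johnsen (FJ) dynamics. The manipulator recruits \emph{stooges}, agents whose resistance to persuasion can be reset at will. Their main theorem states that the best median attainable with $k$ stooges has no multiplicative approximation unless $\mathsf{P}=\mathsf{NP}$.

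Someone who audits a network may be content with much less than a multiplicative approximation. It would already help to know whether the median can be driven close to $1$ or must stay close to $0$. It would also help to know the order of magnitude of the budget that wins the election. Moreover, the network at hand may be undirected and have uniform resistances. This suggests the following question.

\begin{tcolorbox}
\begin{problem}[\textsc{Informal Statement - Coarse Estimates of Election Sway}]
\label{prob:informal}
For an undirected FJ network, can we efficiently obtain even a rough estimate of the best median for a given budget, or of the least budget that flips the median?
\end{problem}
\end{tcolorbox}

\noindent Our answers are negative unless $\mathsf{P}=\mathsf{NP}$. Below, $n$ is the number of agents, $\varepsilon>0$ is a small constant, and $p\ge0$ is a fixed rational. All networks are connected and undirected.

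\smallskip
$\bullet$ For $\ell_0$ budgets on unweighted networks, it is NP-hard to distinguish an optimal median of $0$ from one of at least $1-\varepsilon$. This implies the main theorem of~\cite{RST25}. It also excludes every constant additive error below $1$, which is best possible because opinions lie in $[0,1]$.

\smallskip
$\bullet$ For every $\ell_p$ budget, and with all resistances equal to $\frac12$, we prove the gap $n^{-1+\varepsilon}$ versus $1-\varepsilon$ on unweighted networks. With edge weights, the lower value drops to $2^{-n^c}$ for any constant $c$. Unit weights and resistances $\frac12$ are the parameters of the experiments in~\cite{RST25}, whose continuous algorithms use $p=1$.

\smallskip
$\bullet$ On unweighted networks with all resistances $\frac12$, the least number of stooges that lifts the median above $\frac12$, by however small a margin, is NP-hard to approximate within $n^{1/15-\varepsilon}$. For $p>0$, the factor for the $\ell_p$ budget is $n^{(1/15-\varepsilon)/p}$.

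\section{Related work}

\paragraph{The Friedkin-Johnsen model.}
We use the model of Friedkin and Johnsen~\cite{FJ90} in the form studied by Abebe et al.~\cite{ACK22}. Each agent $u\in V$ has an innate opinion $s_u\in[0,1]$ and a resistance $\alpha_u\in[0,1]$. Edges have positive integer weights $w_{uv}$, written in binary. We put $\deg(u)=\sum_v w_{uv}$ and let $W$ be the row-normalized weight matrix. The equilibrium $x=x^\star(\alpha,W,s)$ solves
\begin{equation}
\label{eq:fj}
\boxed{\;x_u=\alpha_u s_u+(1-\alpha_u)\,\bar x_u,\qquad\text{where}\quad \bar x_u=\frac{1}{\deg(u)}\sum_{v}w_{uv}x_v.\;}
\end{equation}
On a connected undirected network with $\alpha\neq0$, the solution is unique and lies in $[0,1]^n$. None of the budgets in this paper suffices to set all resistances to $0$.

\paragraph{Optimizing resistances and the median.}
Gionis, Terzi, and Tsaparas~\cite{GTT13} studied how to maximize the sum of the equilibrium opinions. Optimizing this sum by changing resistances is NP-hard under an $\ell_0$ budget~\cite{ACK22} and under an $\ell_1$ budget~\cite{CL21}. Biondi et al.~\cite{BBPC26} recently showed that moving the median across a threshold by adding edges is NP-hard.

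The closest work is~\cite{RST25}, which reduces set cover to deciding whether $k$ stooges can make the median positive. There, an element that lies in $f$ sets and is covered once receives opinion $1/f$. Starting from vertex cover, that construction thus gives the gap $0$ versus $\frac12$. It uses directed edges and isolated agents, and a single extra stooge can destroy the gap. We know of no stronger hardness result for the median under changes of resistance.

\paragraph{Techniques we build on.}
From~\cite{RST25} we take the idea of padding a network so that a single uncovered element decides the median. Turning small cliques into constraints and applying Ramsey's theorem is due to Chekuri and Khanna~\cite{CK04}. Our second reduction passes through a variant of the minimum label path problem, studied by Hassin, Monnot, and Segev~\cite{HMS07}. It charges for pairs of a position and a value, as Dinur and Safra~\cite{DS04} do, and it creates a gap by requiring success for every hash function in a family, as Marx~\cite{Mar13} does. It also uses the divisibility test of square span programs~\cite{DFGK14} and the standard counting argument behind the Johnson bound for Reed-Solomon codes.

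\section{Proposed reductions}

We study the two problems introduced in~\cite{RST25}. As usual, $\|\cdot\|_0$ counts nonzero entries. Our instances for the median have an odd number of agents, so no tie-breaking rule is needed.

\begin{tcolorbox}
\begin{problem}[\textsc{Median Maximization}]
\label{prob:max}
Given $(\alpha,W,s)$ and a budget $k$, find the largest value $\OPT$ of $\Med(x^\star(\alpha',W,s))$ over all $\alpha'\in[0,1]^n$ with $\|\alpha'-\alpha\|_p\le k$.
\end{problem}
\end{tcolorbox}

\begin{tcolorbox}
\begin{problem}[\textsc{Median Flipping}]
\label{prob:flip}
Given $(\alpha,W,s)$ and a threshold $\theta$, find the infimum of $\|\alpha'-\alpha\|_p$ over all $\alpha'\in[0,1]^n$ with $\Med(x^\star(\alpha',W,s))>\theta$.
\end{problem}
\end{tcolorbox}

When all initial resistances are $\frac12$, we write
\[
\cost_p(\alpha')=\sum_{u\in V}|2\alpha'_u-1|^p,\qquad\text{with }0^0=0.
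\]
This equals $\|\alpha'-\alpha\|_0$ for $p=0$ and $(2\|\alpha'-\alpha\|_p)^p$ for $p>0$. For every $p$, moving one resistance to $0$ or $1$ costs exactly $1$.

\subsection{Hardness of Problem~\ref{prob:max}}

Our first result widens the gap to almost the whole range of opinions.

\begin{theorem}
\label{thm:value}
Fix $0<\varepsilon<1$, a rational $p\ge0$, and an integer $c\ge1$. Consider Problem~\ref{prob:max} on connected undirected networks with innate opinions in $\{0,1\}$. It is NP-hard to distinguish $\OPT\ge1-\varepsilon$ from $\OPT\le\beta$ in each of the following settings:
\begin{itemize}
\item[(a)] $p=0$, unit weights, resistances in $\{0,1\}$, and $\beta=0$;
\item[(b)] any $p$, unit weights, all resistances $\frac12$, and $\beta=n^{-1+\varepsilon}$;
\item[(c)] any $p$, integer weights, all resistances $\frac12$, and $\beta=2^{-n^c}$.
\end{itemize}
\end{theorem}

All proofs are in the appendix. We start from a covering problem in which either every hyperedge can be covered almost completely, or some hyperedge must be missed altogether. For $p>0$ there is a further difficulty, since the manipulator can spread the budget and pay most of the price of every vertex. We therefore replace agents by large cliques with few outside edges. Such a clique stays near opinion $0$ unless its \emph{total} resistance falls below $\frac14$, so partial payments achieve nothing.

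The value $\beta=0$ is impossible for $p>0$. Any positive budget then suffices to move all resistances into $(0,1)$. In a connected network with $s\ne0$, this makes every opinion positive.

\subsection{Hardness of Problem~\ref{prob:flip}}

Our second result shows that hardness survives a polynomial increase of the budget.

\begin{theorem}
\label{thm:budget}
Fix $0<\varepsilon<\frac1{15}$ and a rational $p\ge0$. Given an integer $\kappa$ and a connected, undirected, unweighted network with all resistances $\frac12$ and innate opinions in $\{0,\frac12,1\}$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[] \textsc{Yes}: Raising at most $\kappa$ resistances to $1$ can make the median larger than $\frac12$.
\item[] \textsc{No}: Every $\alpha'$ with $\cost_p(\alpha')\le n^{1/15-\varepsilon}\kappa$ leaves the median at most $\frac12$.
\end{itemize}
Hence Problem~\ref{prob:flip} with $\theta=\frac12$ is NP-hard to approximate within $n^{1/15-\varepsilon}$ for $p=0$, and within $n^{(1/15-\varepsilon)/p}$ for $p>0$.
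\end{theorem}

In terms of Problem~\ref{prob:max}, the lead $\OPT-\frac12$ has no multiplicative approximation unless $\mathsf{P}=\mathsf{NP}$, even for algorithms that may use $n^{1/15-\varepsilon}k$ stooges. In our construction, a single supporter must reach the majority along a path that is shielded from a large hostile group. Shields are expensive, but they can be reused in many places. A satisfying assignment of a formula yields a path that reuses few shields many times. Without one, every path needs polynomially more shields.

The threshold $\frac12$ cannot be replaced by the threshold $0$ used in the proof of~\cite{RST25}, unless $\mathsf{P}=\mathsf{NP}$. An opinion is positive exactly when it is reached from an agent $v$ with $\alpha'_vs_v>0$ along a path whose other agents have resistance below $1$. For $p=0$ and $\theta=0$, we thus pay one unit for each source with $\alpha_v=0$ and each relay with $\alpha_v=1$, and we must reach a prescribed number of agents. This is a directed Steiner tree problem, which has an $O(n^\delta)$-approximation for every fixed $\delta>0$~\cite{CCC99}.

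Finally, as in~\cite{RST25}, the median can be replaced by other quantiles.

\begin{corollary}
\label{cor:quantile}
For every fixed rational $0<\varphi<1$, Theorems~\ref{thm:value} and~\ref{thm:budget} remain true with the $\lceil\varphi n\rceil$-th largest opinion in place of the median.
\end{corollary}

\section{Conclusion}

We showed that on undirected networks the best attainable median is NP-hard to estimate within any constant additive error below $1$, and that the budget needed to flip it is NP-hard to estimate within a polynomial factor. The two results use different instances. Theorem~\ref{thm:value} relies on a tight budget, while the lead in Theorem~\ref{thm:budget} may be exponentially small. Several questions remain. Can a constant lead be combined with a polynomial budget gap? Can the exponent $\frac1{15}$ be raised to $1$? Do similar bounds hold on networks of bounded degree?

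\appendix

\section{Hardness of Maximizing the Median}

\subsection{Two lemmas}

We use the following standard maximum principle throughout.

\begin{lemma}
\label{lem:max}
Let $x$ be the equilibrium of a connected undirected network with resistances $\alpha'$. Let $\emptyset\ne Y\subsetneq V$ and $a\in\mathbb{R}$. Suppose that $s_u\le a$ for every $u\in Y$ with $\alpha'_u>0$, and that $x_v\le a$ for every $v\notin Y$ adjacent to $Y$. Then $x_u\le a$ for all $u\in Y$. The same holds with $\ge a$ in place of $\le a$ throughout.
\end{lemma}

\begin{proof}
Suppose that $\mu=\max_{u\in Y}x_u>a$, and let $u\in Y$ attain $\mu$. Then $\bar x_u\le\mu$, so Equation~\eqref{eq:fj} forces $\alpha'_u=0$ and $\bar x_u=\mu$. All neighbors of $u$ therefore have opinion $\mu$ and lie in $Y$. Repeating the argument gives $Y=V$ by connectivity, a contradiction. The other direction is symmetric.
\end{proof}

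\begin{lemma}
\label{lem:cover}
Fix an integer $C\ge2$. Given a $C$-uniform hypergraph $(U,\mathcal{E})$ with $\mathcal{E}\neq\emptyset$ and an integer $1\le t<|U|$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[] \textsc{Yes}: Some set $S$ of $t$ vertices contains at least $C-1$ vertices of every hyperedge.
\item[] \textsc{No}: Every set of at most $t$ vertices is disjoint from some hyperedge.
\end{itemize}
\end{lemma}

\begin{proof}
We use the theorem of H{\aa}stad and Zuckerman~\cite{Has99,Zuc07}: for every fixed $0<\eta<\frac12$, it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\eta}$ from those with independence number at most $N^\eta$. Take $\eta=1/(C+1)$ and assume that $N$ is large. Let $U$ be the vertex set, let $\mathcal{E}$ consist of all $C$-cliques, and put $t=N-\lceil N^{1-\eta}\rceil$.

In the first case, let $S$ be the complement of an independent set of size $N-t$. Each clique has at most one vertex outside $S$.

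In the second case, put $a=\lfloor N^\eta\rfloor$. By the Ramsey bound of~\cite{ES35}, any $\binom{a+C-1}{C-1}$ vertices contain a $C$-clique or an independent set of size $a+1$, and the latter is excluded. For large $N$,
\[
\binom{a+C-1}{C-1}\le(a+1)^{C-1}\le N^{C\eta}=N^{1-\eta}\le N-t .
\]
So the complement of any set of at most $t$ vertices contains a hyperedge. In particular, $\mathcal{E}=\emptyset$ occurs only in the first case, and we then output a fixed \textsc{Yes} instance.
\end{proof}

For the rest of this section, fix an integer $C\ge3/\varepsilon$, so that $(1-1/C)^3\ge1-\varepsilon$. Take an instance of Lemma~\ref{lem:cover} and write $N=|U|$ and $h=|\mathcal{E}|$.

\subsection{Proof of Theorem~\ref{thm:value}(a)}

\begin{proof}
The network has four kinds of agents.
\begin{itemize}
\item There are $M=Ch+N$ \emph{anchors} with $s=1$ and $\alpha=1$.
\item Each $u\in U$ has a \emph{gate} with $s=0$ and $\alpha=1$, adjacent to all anchors.
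\item Each $e\in\mathcal{E}$ has a \emph{voter} with $s=0$ and $\alpha=0$, adjacent to the $C$ gates of $e$.
\item There are $Z$ \emph{padding agents} with $s=0$ and $\alpha=1$, each adjacent to one anchor.
\end{itemize}
Let $\rho=M+t+h$ and $Z=M+2t+h-N-1\ge0$. Then $n=2\rho-1$, so the median is the $\rho$-th largest opinion. The budget is $k=t$.

(\textsc{Yes}) Set $\alpha'=0$ on the gates of $S$. Each of them has opinion at least $M/(M+h)\ge1-1/C$. Every voter then has opinion at least $(1-1/C)^2$. Together with the anchors, this gives $\rho$ opinions that are at least $1-\varepsilon$.

(\textsc{No}) Unmodified gates and padding agents have opinion $0$, so at most $t$ agents of these two kinds have a positive opinion. Some hyperedge has no modified gate. Its voter has opinion $0$, whatever its resistance. At most $M+t+h-1<\rho$ opinions are therefore positive, and the median is $0$.
\end{proof}

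\subsection{Proof of Theorem~\ref{thm:value}(b) and (c)}

\paragraph{Construction.}
Let $Q=(Nh)^d$, where $d$ is a sufficiently large integer depending only on $p$, $C$, and $\varepsilon$. Put
\[
R=(h+1)Q,\qquad M=3NR,\qquad \kappa=tR+hQ,\qquad \rho=M+\kappa,\qquad b=(C+1)h .
\]
A \emph{cell} is a clique of agents with innate opinion $0$ whose edges have weight $\omega$, a positive integer chosen below. One of its agents is the \emph{port}, and only the port has neighbors outside the cell. All other edges have weight $1$, and all resistances are $\frac12$. The network consists of:
\begin{itemize}
\item a clique of $M$ anchors with innate opinion $1$;
\item for each $u\in U$, a \emph{vertex cell} of size $R$, whose port is adjacent to $Ch$ anchors;
\item for each $e\in\mathcal{E}$, an \emph{edge cell} of size $Q$, whose port is adjacent to the ports of the $C$ vertex cells of $e$;
\item one \emph{padding cell} of size $Z$, whose port is adjacent to one anchor.
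\end{itemize}
Choose $Z$ so that $n=2\rho-1$. Then $Z=M+2tR+hQ-NR-1\ge(t+1)R$ and $n\le8NR$. At most $b$ edges leave any cell. For large $d$ we have $Q\ge b+2$ and $Q\ge(p+2)N$. In particular,
\[
\gamma:=\frac{b}{\omega(Q-1)}\le\frac1\omega\le1 .
\]
For $p=0$, let $k=\kappa$. For $p>0$, compute by binary search a rational $k$ with $\kappa\le(2k)^p\le\kappa+1$. In both cases, every $\alpha'$ of cost at most $\kappa$ is feasible, and every feasible $\alpha'$ costs at most $\kappa+1$.

Call a cell $K$ \emph{open} if $\sum_{u\in K}\alpha'_u<\frac14$, and \emph{closed} otherwise.

\begin{lemma}
\label{lem:cell}
An open cell $K$ contributes at least $|K|-(p+1)/2$ to $\cost_p(\alpha')$. Every agent in a closed cell has opinion at most $9\gamma$.
\end{lemma}

\begin{proof}
In an open cell, Bernoulli's inequality gives $(1-2\alpha'_u)^p\ge(1-2\alpha'_u)^{p+1}\ge1-2(p+1)\alpha'_u$. Summing over $K$ proves the first claim.

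Now let $K$ be closed, and put $\Sigma=\sum_{u\in K}x_u$ and $\mu=\max_{u\in K}x_u$. The outside edges of the port weigh at most $\gamma\le1$ times as much as its inside edges. So every $u\in K$ satisfies
\begin{equation}
\label{eq:cell}
\frac{\Sigma-x_u}{2(|K|-1)}\le\bar x_u\le\frac{\Sigma-x_u}{|K|-1}+\gamma\cdot1_{[u\text{ is the port}]} .
\end{equation}
Summing the upper bounds gives $\sum_{u\in K}\bar x_u\le\Sigma+\gamma$. Since $x_u=(1-\alpha'_u)\bar x_u$, this says that
\[
\sum_{u\in K}\alpha'_u\bar x_u\le\gamma .
\]
At an agent with opinion $\mu$, the upper bound in~\eqref{eq:cell} gives $(\Sigma-\mu)/(|K|-1)\ge\mu-\gamma$. The lower bound then gives $\bar x_u\ge(\mu-\gamma)/2$ for all $u\in K$. As the resistances in $K$ sum to at least $\frac14$, we get $(\mu-\gamma)/8\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}(b) and (c)]
(\textsc{Yes}) Set $\alpha'=0$ on the vertex cells of $S$ and on all edge cells. This costs $\kappa$. Let $\delta$ be the largest value of $1-x_u$ among the anchors. An anchor has $M-1$ anchor neighbors and at most $N+1$ others. Hence $\delta\le\frac12\big(\delta+\frac{N+1}{M-1}\big)$, so $\delta\le\frac{N+1}{M-1}\le1/C$.

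Consider a modified cell. Applying both directions of Lemma~\ref{lem:max} to the cell without its port shows that all its agents share the port's opinion. By Equation~\eqref{eq:fj} at the port, this opinion is the average over the port's outside neighbors. For a vertex cell of $S$, it is at least $\frac{Ch}{Ch+h}(1-1/C)\ge(1-1/C)^2$. For an edge cell, it is then at least $(1-1/C)^3$. So $M+\kappa=\rho$ opinions are at least $1-\varepsilon$.

(\textsc{No}) Let $\alpha'$ be feasible. By Lemma~\ref{lem:cell}, opening $t+1$ vertex cells or opening the padding cell would cost at least
\[
(t+1)R-\frac{N(p+1)}2=\kappa+Q-\frac{N(p+1)}2>\kappa+1 .
\]
So the padding cell is closed and at most $t$ vertex cells are open. Some hyperedge therefore has only closed vertex cells. By Lemmas~\ref{lem:cell} and~\ref{lem:max}, all opinions in its edge cell are at most $9\gamma$. At most $M+tR+(h-1)Q<\rho$ opinions exceed $9\gamma$, so $\OPT\le9\gamma$.

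For part (b), take $\omega=1$. Using $n\le8N(h+1)Q$, we get for large $d$
\[
9\gamma\le\frac{18b}{Q}\le\frac{144\,bN(h+1)}{n}\le\frac{Q^\varepsilon}{n}\le n^{-1+\varepsilon}.
\]
For part (c), note that $n$ does not depend on $\omega$, and take $\omega=9\cdot2^{n^c}$. This weight has polynomially many bits and gives $9\gamma\le2^{-n^c}$.
\end{proof}

\section{Hardness of Flipping the Median}

We reduce from positive 1-in-3 SAT, which is NP-complete~\cite[problem LO4]{GJ79}. An instance consists of variables $1,\dots,m$ and a family of triples of variables, called clauses. It is satisfiable if some $0/1$ assignment gives every clause the sum $1$. By adding unused variables, we may assume that $m$ is large in terms of $p$ and $\varepsilon$. We first build a graph with labels on its vertices, and then turn it into an FJ network.

\subsection{A labeled graph}

\paragraph{Encoding the formula.}
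Let $d=\max\{4,\lceil1/\varepsilon\rceil\}$. Find a prime $q\in[m^d,2m^d]$, and let $\F$ be the field with $q$ elements. Put
\[
\ell=\lceil\log_2q\rceil,\qquad T=2m\ell,\qquad g=\left\lfloor\Big(\frac{q^2}{16Tm^2}\Big)^{1/3}\right\rfloor,\qquad D(X)=\prod_{i=1}^m(X-i).
\]
For large $m$ we have $1\le g\le q^{2/3}$.

Let $\Omega$ be the set of pairs $\sigma=(P,H)$ of polynomials over $\F$ of degree less than $m$ such that $P(i_1)+P(i_2)+P(i_3)=1$ for every clause $(i_1,i_2,i_3)$. This is an affine space of dimension at most $2m$, and it contains the pair of constants $\sigma_0=(1/3,0)$. Call $P^2-P-DH$ the \emph{residual} of $\sigma$. Its degree is less than $2m$.

The formula is satisfiable if and only if some point of $\Omega$ has residual zero. Indeed, if $P$ interpolates a satisfying assignment, then $D$ divides $P^2-P$, and we let $H$ be the quotient. Conversely, a zero residual forces $P(i)\in\{0,1\}$ for $i=1,\dots,m$. Since $q>3$, the clause equations then hold over the integers.

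Compute a basis of the vector space $\Omega-\sigma_0$. A \emph{move} is a vector $\pm2^je$, where $e$ is a basis vector and $0\le j<\ell$. There are at most $2T$ moves. By binary expansion, every point of $\Omega$ is reached from $\sigma_0$ in at most $T$ moves. Finally, put $F_\sigma=P+X^mH$. Distinct points $\sigma$ give distinct polynomials $F_\sigma$ of degree less than $2m$.

\paragraph{The graph $\Gamma$.}
For every $(r,r')\in\F^2$ we create a \emph{block} whose vertex set is a copy of $\F^3$. With this block we associate the linear map
\[
\pi(P,H)=\big(P(r),\;H(r),\;P(r')+(r')^mH(r')\big).
\]
Two distinct vertices of the block are adjacent if they differ by $\pi(\Delta)$ for some move $\Delta$. The \emph{entry} of the block is $\pi(\sigma_0)$. A vertex $y=(y_1,y_2,y_3)$ is an \emph{exit} if $y_1^2-y_1=D(r)y_2$. Each block has at least one and at most $2q^2$ exits.

Labels are elements of $\F^2$ and are shared by all blocks. The vertex $y$ of block $(r,r')$ carries the labels $(r,\,y_1+r^my_2)$ and $(r',\,y_3)$. Thus, for $\sigma\in\Omega$, the vertex $\pi(\sigma)$ carries the labels $(r,F_\sigma(r))$ and $(r',F_\sigma(r'))$. It is an exit exactly when the residual of $\sigma$ vanishes at $r$.

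Order the blocks arbitrarily and add unlabeled \emph{junctions} $J_0,\dots,J_{q^2}$. Join $J_{i-1}$ to the entry of the $i$-th block, and join $J_i$ to all exits of that block. The resulting undirected graph $\Gamma$ has $q^5+q^2+1$ vertices. A \emph{crossing} is a simple path from $J_0$ to $J_{q^2}$. Every crossing visits all junctions and traverses every block from its entry to an exit.

\begin{lemma}
\label{lem:path}
If the formula is satisfiable, then some crossing has at most $T+1$ vertices in each block and carries at most $(T+1)q$ distinct labels. Otherwise, every crossing carries at least $mg^2$ distinct labels.
\end{lemma}

\begin{proof}
Suppose that the formula is satisfiable. Take points $\sigma_0,\dots,\sigma_j$ with $j\le T$ such that consecutive points differ by a move and $\sigma_j$ has residual zero. In every block, their images under $\pi$ contain a simple path from the entry to an exit. Concatenate these paths through the junctions. Every label used has the form $(r,F_{\sigma_i}(r))$, and there are at most $(T+1)q$ such labels.

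Now suppose that the formula is unsatisfiable and that the label set $\Lambda$ of some crossing has $|\Lambda|<mg^2$. For $\sigma\in\Omega$, let
\[
A(\sigma)=\{r\in\F:(r,F_\sigma(r))\in\Lambda\}.
\]
Call $\sigma$ \emph{heavy} if $|A(\sigma)|\ge2mg$, and \emph{light} otherwise. The graphs of two distinct polynomials $F_\sigma$ share fewer than $2m$ points. If there were $g$ heavy points, inclusion-exclusion would give
\[
|\Lambda|\ge g\cdot2mg-\binom g2\,2m\ge mg^2 .
\]
So there are at most $g-1$ heavy points. The \emph{frontier} consists of the light points that equal $\sigma_0$ or are one move away from a heavy point. It has at most $1+2T(g-1)\le2Tg$ elements. Neither the heavy points nor the frontier depend on a block.

Consider the part of the crossing inside block $(r,r')$. For each of its edges, choose a move that induces it. Adding these moves to $\sigma_0$ in order gives points $\sigma_0,\dots,\sigma_j\in\Omega$ whose images under $\pi$ are the vertices of this part. In particular, $r,r'\in A(\sigma_i)$ for all $i$. There are two cases.
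\begin{itemize}
\item Some $\sigma_i$ is light. The first such point $\sigma$ lies in the frontier, and $(r,r')\in A(\sigma)\times A(\sigma)$. This happens for at most $2Tg\,(2mg)^2=8Tm^2g^3\le q^2/2$ blocks.
\item All $\sigma_i$ are heavy. As $\pi(\sigma_j)$ is an exit, $r$ is a root of the residual of a heavy point. Every residual is a nonzero polynomial of degree less than $2m$. So this happens for at most $2mg\cdot q\le2mq^{5/3}$ blocks.
\end{itemize}
Since $q\ge m^4$, we have $2mq^{5/3}<q^2/2$ for $m>64$. The two cases then account for fewer than $q^2$ blocks, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}

\begin{proof}
We use the centered opinions $z=2x-1\in[-1,1]^n$. They satisfy Equation~\eqref{eq:fj} with innate opinions $2s-1$, and the threshold becomes $0$. All opinions in this proof are centered. The network has unit weights and resistances $\frac12$, and consists of the following agents.
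\begin{itemize}
\item The vertices of $\Gamma$, joined by the edges of $\Gamma$. The junction $J_0$ has innate opinion $1$, and the others have innate opinion $0$.
\item For each label, $q^3$ \emph{guards} with innate opinion $0$. Each is adjacent to all vertices of $\Gamma$ that carry this label.
\item $M=16|V(\Gamma)|$ \emph{opponents} with innate opinion $-1$. Each is adjacent to all guards.
\item \emph{Followers} with innate opinion $0$, adjacent only to $J_{q^2}$. They outnumber all other agents together by one.
\end{itemize}
The network is connected, has $n=\Theta(q^5)$ agents, and is built in polynomial time. Put
\[
\kappa=(T+4)q^4\qquad\text{and}\qquad B=2^{-p-2}mg^2q^3 .
\]

(\textsc{Yes}) Suppose that the formula is satisfiable, and let $\Pi$ be the crossing from Lemma~\ref{lem:path}. Raise to $1$ the resistances of all guards of the labels on $\Pi$, and of all vertices of $\Gamma$ that are adjacent to $\Pi$ but not on it. There are at most $(T+1)q^4$ such guards. In each block, at most $2T(T+1)$ vertices are adjacent to block vertices of $\Pi$, and at most $2q^2$ further vertices are adjacent to junctions. For large $m$ we have $2T(T+1)\le q^2$, so we modify at most $(T+1)q^4+3q^4=\kappa$ agents. All of them now have opinion $0$.

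Let $Y$ consist of $\Pi$ and the followers. Every outside neighbor of $Y$ has been modified, so Lemma~\ref{lem:max} gives $z\ge0$ on $Y$. All agents in $Y$ still have resistance $\frac12$. Hence $z_{J_0}\ge\frac12$, and an agent of $Y$ with a positive neighbor is itself positive. As $Y$ is connected, all followers are positive, and so is the median.

(\textsc{No}) Suppose that the formula is unsatisfiable, and let $\cost_p(\alpha')\le B$. Call an agent $u$ \emph{altered} if $\alpha'_u\notin[\frac14,\frac34]$. Each altered agent costs at least $2^{-p}$, so there are at most $mg^2q^3/4$ of them. Since $mg^2\le mq^{4/3}\le q^2$, at least half of the opponents are unaltered. Let $\Lambda$ be the set of labels with at least $q^3/2$ altered guards. Then $|\Lambda|\le mg^2/2$.

\emph{Step 1: Guards and opponents are not positive.}
Let $\mu$ be the maximum of $0$ and the opinions of all guards. An opponent $u$ has only guards as neighbors, so $z_u\le-\alpha'_u+(1-\alpha'_u)\mu\le\mu-\alpha'_u$. The opponents' opinions thus sum to at most $M\mu-M/8$. A guard $v$ is adjacent to all $M$ opponents and to at most $M/16$ other agents, whose opinions are at most $1$. Therefore $M\le\deg(v)\le17M/16$ and
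\[
\bar z_v\le\frac{M\mu-M/8+M/16}{\deg(v)}\le\mu-\frac1{17}.
\]
If $\mu>0$, then every guard has $z_v=(1-\alpha'_v)\bar z_v\le\max\{0,\mu-\frac1{17}\}<\mu$, which is impossible. So $\mu=0$, and no guard or opponent is positive. Moreover, every unaltered guard has $z_v\le-\frac14\cdot\frac1{17}=-\frac1{68}$.

\emph{Step 2: A positive block vertex carries only labels from $\Lambda$.}
Let $y$ be a block vertex with a label outside $\Lambda$. It is adjacent to at least $q^3/2$ unaltered guards and to at most $2T+2$ vertices of $\Gamma$. By Step~1, the opinions of its neighbors sum to at most $2T+2-q^3/136$, which is negative for large $m$. Hence $z_y=(1-\alpha'_y)\bar z_y\le0$.

\emph{Step 3: No follower is positive.}
If a follower is positive, then so is $J_{q^2}$. Let $Y$ be the component of $J_{q^2}$ in the subgraph induced by the positive agents. Its outside neighbors have opinions at most $0$, and $Y\ne V$ by Step~1. By Lemma~\ref{lem:max}, $Y$ must contain an agent with a positive innate opinion, and the only such agent is $J_0$. Take a simple path from $J_0$ to $J_{q^2}$ inside $Y$. It avoids guards and opponents by Step~1, and it avoids followers because they are leaves. So it is a crossing. By Step~2 it carries at most $|\Lambda|<mg^2$ labels, contradicting Lemma~\ref{lem:path}.

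The followers form a majority, so the median is at most $0$.

\emph{The gap.}
We have $g=\Theta\big(q^{2/3}/(m\ell^{1/3})\big)$ and $m\le q^{\varepsilon}$. Therefore
\[
\frac B\kappa=\Theta\Big(\frac{g^2}{\ell q}\Big)=\Theta\Big(\frac{q^{1/3}}{m^2\ell^{5/3}}\Big)\ge q^{1/3-2\varepsilon-o(1)} .
\]
On the other hand, $n^{1/15-\varepsilon}=O(q^{1/3-5\varepsilon})$. So $B\ge n^{1/15-\varepsilon}\kappa$ for large $m$. For $p>0$, the claim about Problem~\ref{prob:flip} follows by taking $p$-th roots.
\end{proof}

\section{Other Quantiles}

\begin{proof}[Proof of Corollary~\ref{cor:quantile}]
In either construction for Theorem~\ref{thm:value}, let $M_0$ be the original number of anchors. At most $M_0$ agents are neither anchors nor padding. Use $M=\lambda M_0$ anchors for a constant integer $\lambda$, and define $\rho$ from $M$ as before. Choose $Z$ so that $n=\lfloor\rho/\varphi\rfloor$, which gives $\lceil\varphi n\rceil=\rho$. If $\lambda$ is large in terms of $\varphi$, then $Z\ge(1/\varphi-1)M-M_0-1\ge M_0$. All lower bounds on $M$ and $Z$ used in the proofs thus still hold. The number of agents grows by at most a constant factor, which the choice of $d$ absorbs in part (b).

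In the construction for Theorem~\ref{thm:budget}, multiply the number of followers by a constant, so that fewer than $\min\{\varphi,1-\varphi\}\,n$ agents are not followers. The proof shows that all followers exceed the threshold in the \textsc{Yes} case and that none does in the \textsc{No} case. The same is then true of the $\lceil\varphi n\rceil$-th largest opinion, and we still have $n=\Theta(q^5)$.
\end{proof}

\end{document}
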